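# How Much Strong Repulsion a Gossip Network Can Survive

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized gossip is considered in which a meeting produces an attraction of fixed weight $T\in(0,1)$ or, $r$ times as often, a repulsion of strength $S\ge2$. Either both nodes move (symmetric update) or one of the two, chosen uniformly, moves (asymmetric update). In mean square, agreement is lost at $r\asymp S^{-2}$ under both rules and on every connected network. We show that the almost sure behavior has different exponents. Under symmetric updates, every connected network of any size reaches agreement if $r\le c/(S\log S)$. For $T\ne1/2$ this is optimal up to the constant. Under asymmetric updates, every connected network reaches agreement if $r\le c/(S^{3/2}\log S)$, and rings show that the exponent $3/2$ is optimal. On all sufficiently large $d$-dimensional tori, and for $r\le1$, the asymmetric transition occurs at $r=S^{-(d+2)/(d+1)}$ up to a factor $O(\log S)$. Constants depend only on $T$ and, for tori, on $d$.

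## 1 Introduction

### 1.1 Motivation

Faults and attacks in a distributed computation are often rare but severe. Shi, Johansson and Johansson [1] modeled them by adding repulsive steps to the gossip algorithm of [2], and asked how much repulsion is needed to destroy agreement. With attraction probability $\alpha$ and repulsion probability $\gamma$, they found that the second moment of the symmetric dynamics is governed by the sign of
$$D_0=S(1+S)\gamma-T(1-T)\alpha,$$
whatever the topology. They left open whether symmetric or asymmetric updates are more robust, and guessed that the answer depends on the topology [1, Remark 2].

Second moments cannot settle these questions for severe faults, because they are dominated by very unlikely runs. We study what happens with probability one, with estimates that do not deteriorate as the network grows.

### 1.2 Related Work

Almost sure (a.s.) conditions for agreement and divergence were given in [1], and for networks with fixed link signs in [3, 4, 5]. To our knowledge, the available agreement conditions come from second moments, from bounds containing factors such as $(\alpha/n)^{n-1}$, or from finite-time consensus at special weights. The explicit divergence conditions in [1, 3] also deteriorate with the number $n$ of nodes. We know of no earlier determination of the exponents obtained here.

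Our main estimate for symmetric updates is a space-time relative of the localization of electrical flows. Schild, Rao and Srivastava [6] proved that property with a bound $O(\log^2n)$, and Gurel-Gurevich, Nachmias and Sachdeva [7] improved it to $O(\log n)$. Splitting a heat kernel at its midpoint and paying with entropy is an idea we take from the latter work. Our bound concerns an arbitrary sequence of averaging steps and does not involve $n$.

Sums of powers of the gaps in an averaging system were studied by Chazelle [8]. Weighted sums of sorted states appear in [9], and energy and entropy estimates for diffusions go back to Nash [10]. The moment function used in Section 5.1 is familiar from sparse matrix products [11] and Kac-type equations [12].

### 1.3 Main Contribution

Let $r=\gamma/\alpha$, $T\in(0,1)$, $S\ge2$ and $p_d=(d+2)/(d+1)$. Theorems 1 and 2 give the following sufficient conditions.

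| Update, networks | A.s. agreement | A.s. divergence |
|---|---|---|
| Symmetric, all connected | $rS\log S\le c$ | $rS\log S\ge1$, $T\ne\frac12$, on large complete graphs |
| Asymmetric, all connected | $rS^{3/2}\log S\le c$ | $CS^{-3/2}\le r\le1$, on large rings |
| Asymmetric, $d$-dimensional tori | $rS^{p_d}\log S\le c$ | $CS^{-p_d}\le r\le1$, on large tori |

This answers the question of [1, Remark 2] for strong repulsion. In the worst case over networks, symmetric updates tolerate polynomially more repulsion than asymmetric ones. The cost of asymmetry depends on the topology, and rings have the worst exponent.

### 1.4 Outline

Section 2 defines the model and Section 3 gives two general criteria. Section 4 proves agreement. Section 5 proves divergence and collects the main theorems. Section 6 concludes.

## 2 Problem Definition

### 2.1 Node Pair Selection

There are $n\ge3$ nodes and a stochastic matrix $A=[a_{ij}]$ with zero diagonal. In each slot a uniformly drawn node $i$ meets node $j$ with probability $a_{ij}$. The following is assumed throughout.

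**A1.** *(Connectivity)* The graph induced by $A$ is weakly connected.

On a complete graph or a torus $\mathbb Z_m^d$, $m\ge3$, the partner is a uniformly chosen neighbor.

### 2.2 State Evolution

A node $i$ that updates against $j$ replaces $x_i$ by $x_i-\theta(x_i-x_j)$. Here $\theta=T\in(0,1)$ for an attraction and $\theta=-S\le-2$ for a repulsion. Let $\alpha,\gamma>0$.

**A2.** *(Symmetric Update)* Both nodes are attracted with probability $\alpha$, and both are repelled with probability $\gamma$. Otherwise neither moves.

**A3.** *(Asymmetric Update)* Each of the two nodes is attracted with probability $\alpha$ and repelled with probability $\gamma$. These four events are disjoint, and outside them neither node moves.

These choices are independent of the past and of the selected pair. Let $\delta_i$ be the $i$th unit vector. For an arc $e=(i,j)$ put $b_e=\delta_i-\delta_j$ and $w_e=(a_{ij}+a_{ji})/(2n)$, keeping only arcs with $w_e>0$. Put $\hat b_e=b_e$ under A2 and $\hat b_e=\delta_i$ under A3. After the idle slots are deleted,
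$$x(k)=\big(I-\theta_k\hat b_{e_k}b_{e_k}^\top\big)x(k-1).\tag{1}$$
All $e_k$ and $\theta_k$ are independent, $e_k$ has law $w$, and $\mathbf P(\theta_k=-S)=r/(1+r)$.

### 2.3 Problem

Let $\mathcal H(x)=\max_ix_i-\min_ix_i$.

**Definition 1.** The network *reaches agreement* if $\mathcal H(x(k))\to0$ exponentially fast a.s. for every initial value. It *diverges* if $\mathcal H(x(k))\to\infty$ exponentially fast a.s. for every nonconstant initial value.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $T$ and, for tori, on $d$. They may change from line to line.

Write $\bar x$ for the average of $x$. One step of (1) changes $\|x-\bar x\mathbf 1\|_2^2$ in expectation by
$$-\chi\sum_ew_e(b_e^\top x)^2,\qquad \chi=\begin{cases}2\,\mathbf E[\theta-\theta^2]&\text{under A2},\\ \mathbf E[\theta-(1-1/n)\theta^2]&\text{under A3}.\end{cases}\tag{2}$$
So the mean-square transition always occurs at $r\asymp S^{-2}$.

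## 3 General Criteria

In Lemma 1 and Section 4 we assume $rS\le T/4$, which follows from each agreement condition once $c$ is small. Then $t=\mathbf E\theta\in[T/2,T]$.

The *reference process* is (1) with every $\theta_k$ replaced by $t$. Denote its matrices by $P_k$, and define
$$K_{ef}=\sum_{l\ge0}\mathbf E\big|b_f^\top P_l\cdots P_1\hat b_e\big|^p .$$

**Lemma 1.** *Let $p_*\in[1,3/2]$ and $R\ge1$. Suppose that for each $p\in(p_*,2]$ one of the following holds:*

(a) $\sum_fK_{ef}w_f\le R/(p-p_*)$ *for all $e$;*

(b) $\sum_{e,f}w_ew_f\varphi_e\varphi_fK_{ef}\le \frac{R}{p-p_*}\sum_ew_e\varphi_e^2$ *for all $\varphi\ge0$.*

*Then the network reaches agreement if $R\,rS^{p_*}\log S\le c$.*

*Proof.* The variables $\xi_k=\theta_k-t$ are centered, and $\mathbf E|\xi_k|^p\le2r(T+S)^p\le8rS^p$. We have
$$x(l)=P_l\cdots P_1x(0)-\sum_{k=1}^l\xi_k\big(b_{e_k}^\top x(k-1)\big)P_l\cdots P_{k+1}\hat b_{e_k}.$$
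Given all the arcs, the summands are martingale differences in $k$. As in [13], we use the inequality
$$|a+y|^p\le|a|^p+p|a|^{p-1}\operatorname{sgn}(a)\,y+2|y|^p$$
term by term. By independence, $V_f=\sum_{l\le N}\mathbf E|b_f^\top x(l)|^p$ satisfies
$$V_f\le V_f^0+16rS^p\sum_ew_eV_eK_{ef}.$$
Here $V_f^0$ is the corresponding infinite sum for the reference process. It is finite by A1 and (2) with $\theta=t$.

Take $p=p_*+\log2/(2\log S)$, so that $16rS^pR/(p-p_*)\le1/2$. Multiply by $w_f$ in case (a), or by $w_fV_f$ in case (b), and sum over $f$. This bounds $V$ uniformly in $N$.

Hence the expected $p$th power of the norm of the matrix product in (1), acting on $\mathbb R^n/\mathbb R\mathbf 1$, tends to zero. This sequence is submultiplicative, so it decays exponentially. The Borel–Cantelli lemma finishes the proof. ∎

**Lemma 2.** *Suppose the matrices in (1) are invertible. Let $\Psi$ be a function on nonconstant states such that $\Psi-\kappa\log\mathcal H$ is bounded for some $\kappa>0$. If the expected one-step increment of $\Psi$ has a positive lower bound, the network diverges.*

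*Proof.* The finitely many update matrices are invertible on $\mathbb R^n/\mathbb R\mathbf 1$, so $\Psi(x(k))$ has bounded increments. The strong law for martingales gives $\liminf\Psi(x(k))/k>0$ a.s. ∎

## 4 Agreement under Strong Repulsion

### 4.1 Symmetric Update

The key estimate is deterministic and holds for every schedule of meetings.

**Lemma 3.** *Let $b_1,\dots,b_N$ be vectors of the form $\delta_i-\delta_j$, $i\neq j$, and let $t\in[T/2,T]$. Put $P_k=I-tb_kb_k^\top$, and $G_{kl}=b_l^\top P_{l-1}\cdots P_{k+1}b_k$ for $k<l$. Then for $1<p\le2$ and $\varphi\ge0$,*
$$\sum_{k<l}\varphi_k\varphi_l|G_{kl}|^p\le\frac C{p-1}\sum_k\varphi_k^2 .$$

*Proof.* **Step 1.** We reduce the lemma to the following claim. If each index occurs in at most $\Delta$ pairs of a set $\mathcal P$, where $\Delta\ge2$ is an integer, then
$$\sum_{(k,l)\in\mathcal P}\varphi_k\varphi_l|G_{kl}|\le C\log\Delta\sum_k\varphi_k^2.\tag{3}$$

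The matrix $P_l$ lowers $\|u\|_2^2$ by $2t(1-t)(b_l^\top u)^2$. Thus the row sums of $[G_{kl}^2]$ are at most $C$, and by transposition so are its column sums. Also $|G_{kl}|\le2$. For $0<g<2$, (3) therefore applies to $\mathcal P=\{|G_{kl}|>g\}$ with $\Delta\le C/g^2$. Integrating against $(p-1)g^{p-2}\,dg$ gives the lemma.

In (3), the pairs whose two values of $\varphi$ have ratio above $\Delta$ contribute at most $2\sum\varphi_k^2$. Every other contributing pair has both values in a window $[\Delta^j,\Delta^{j+2})$, $j\in\mathbb Z$. Each positive value lies in two windows. After restricting to a window, rescaling and rounding up, we may assume
$$\varphi_k^2=n_k\in\{0,1,\dots,\Delta^4\}.$$
Put $\varepsilon=\Delta^{-5}$ and $\eta=\Delta^{-10}$.

**Step 2.** We introduce a clock adapted to $\varphi$. The symmetric stochastic matrices $P_k$ define a random walk that can be run forwards or backwards in time.

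If $n_k\ge1$, place $n_k$ *checkpoints* just before step $k$ and call them *entries*. Just after step $k$ place $n_k$ checkpoints called *exits*, followed by one extra checkpoint. Checkpoints are ordered in time and do not move the walk. A checkpoint $\iota$ of step $k$ inherits $b_\iota=b_k$ and $n_\iota=n_k$.

A *port* is a checkpoint together with one of the two nodes of its step. The walk visits a port if it is at that node at that checkpoint. There are at most $6\sum n_k$ ports.

Start the walk at a port $\nu$ and run it to an earlier or later checkpoint $\iota$. Let $u_\nu^s(\iota)\in\mathbb R^n$ be the law of its position, restricted to the event that it visits exactly $s$ ports strictly in between. Put $g_\nu^s(\iota)=b_\iota^\top u_\nu^s(\iota)$, and let $h_\nu^s(\iota)\ge|g_\nu^s(\iota)|$ be the mass on the two nodes of $\iota$.

A walk has at most one $(s+1)$st port. Applying this forwards from $\nu$, and backwards from the two ports of $\iota$, gives
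$$\sum_{\iota>\nu}h_\nu^s(\iota)\le1,\qquad\sum_{\nu<\iota}h_\nu^s(\iota)\le2.\tag{4}$$

**Step 3.** Let $f(u)=(u+\eta)\log(1+u/\eta)$, and follow the nonnegative quantity $\sum_{s,v}f(u^s_v)$ forwards from $\nu$. It starts at $f(1)\le C\log\Delta$.

A checkpoint only shifts the index $s$ at its two nodes, so it leaves this quantity unchanged. Since $f''(u)=1/(u+\eta)$, step $l$ lowers it by at least
$$c\sum_s\frac{g_\nu^s(\iota)^2}{h_\nu^s(\iota)+\eta},$$
where $\iota>\nu$ is any entry of step $l$. Define
$$X_\nu^s=\sum_{\text{entries }\iota>\nu}n_\iota^{-1/2}|g_\nu^s(\iota)|\,\mathbf 1\{h_\nu^s(\iota)\ge\eta\}.$$
Step $l$ has $n_l$ entries, so Cauchy–Schwarz and (4) give
$$\sum_s(X_\nu^s)^2\le2\sum_s\sum_{\text{entries }\iota>\nu}\frac{g_\nu^s(\iota)^2}{n_\iota(h_\nu^s(\iota)+\eta)}\le C\log\Delta.\tag{5}$$

For $z\in[1-\varepsilon,1]$, the vector $\sum_sz^su^s$ evolves by the matrices $P_l$, and each checkpoint multiplies its two coordinates there by $z$. Since $z^{n_l}\ge1/2$, the decrease of its squared norm gives
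$$\sum_{\text{entries }\iota>\nu}n_\iota^{-1}\Big(\sum_sz^sg_\nu^s(\iota)\Big)^2\le C.\tag{6}$$
The time reversals of (4)–(6) hold too, with exits in place of entries.

**Step 4.** Let $\tilde{\mathcal P}$ consist of the pairs $(\kappa,\iota)$ in which $\kappa$ is an exit of $k$, $\iota$ is an entry of $l$, and $(k,l)\in\mathcal P$. Each checkpoint occurs in at most $\Delta^5$ such pairs. The left side of (3) equals
$$\sum_{\tilde{\mathcal P}}(n_\kappa n_\iota)^{-1/2}|G_{kl}|.\tag{7}$$

Write $G_{kl}=\sum_{s\ge1}G^s_{\kappa\iota}$ by sorting paths according to the number $s$ of ports visited strictly between $\kappa$ and $\iota$. The extra checkpoint ensures $s\ge1$. For any fixed $s',s''\ge0$ with $s'+s''=s-1$, cutting at the $(s'+1)$st port gives
$$G^s_{\kappa\iota}=\sum_{\kappa<\nu<\iota}g_\nu^{s'}(\kappa)\,g_\nu^{s''}(\iota).\tag{8}$$
Take $z=1-\varepsilon$. Since $1-z^s=\varepsilon\sum_{s''<s}z^{s''}$,
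$$G_{kl}=\sum_{s\ge1}z^sG^s_{\kappa\iota}+\varepsilon\sum_{\kappa<\nu<\iota}\Big(\sum_{s'}g_\nu^{s'}(\kappa)\Big)\Big(\sum_{s''}z^{s''}g_\nu^{s''}(\iota)\Big).$$

By (6), each port contributes at most $C\varepsilon\Delta^5=C$ to (7) through the second term.

In the first term use (8) with $s'=\lfloor(s-1)/2\rfloor$. By (4), the summands in which one of the two masses $h$ is below $\eta$ total at most $4\eta/\varepsilon$ for each $(\kappa,\iota)$. They contribute at most $4\sum n_k$ to (7). By (5) and Cauchy–Schwarz in $s$, the remaining summands contribute at most $C\log\Delta$ per port. This proves (3). ∎

**Proposition 1.** *Suppose A1 and A2 hold. The network reaches agreement if $rS\log S\le c$.*

*Proof.* Apply Lemma 3 to the random arcs $e_1,\dots,e_N$ with $\varphi_k=\varphi_{e_k}$. Take expectations, divide by $N$ and let $N\to\infty$. This gives condition (b) of Lemma 1 with $p_*=1$ and $R=C$. ∎

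### 4.2 Asymmetric Update

Let $u(k)$ be the reference process started at a unit vector. Its coordinates stay in $[0,1]$. Just before step $k$, let $g_k$ be the absolute difference of the two selected coordinates, $h_k$ the larger of them, and $M_k=\sum_vu_v(k-1)$. Terms with $g_k=0$ are read as zero. Condition (a) of Lemma 1 is a bound on $\mathbf E\sum_kg_k^p$.

The two orientations of a pair are equally likely, so $M_k$ is a martingale with increments $\pm tg_k$. For the same reason, if $f$ is convex and $f''$ is nonincreasing, then given the past and the unordered pair,
$$\text{the expected decrease of }\sum_vf(u_v)\text{ at step $k$ is at least }c\,g_k^2f''(h_k).\tag{9}$$
Taking $f(u)=u^2$ gives $\mathbf E\sum g_k^2\le C$, and hence $\sup_k\mathbf EM_k^2\le C$.

**Proposition 2.** *Suppose A1 and A3 hold. The network reaches agreement if $rS^{3/2}\log S\le c$.*

*Proof.* Let $p=3/2+a$ with $0<a\le1/2$. Sort the coordinates as $u_{(1)}\ge u_{(2)}\ge\cdots$, put $\mathcal N(s)=\#\{v:u_v>s\}$, and define
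$$\Sigma(u)=\sum_jj^{-a}u_{(j)}=\int_0^\infty\sum_{j\le\mathcal N(s)}j^{-a}\,ds .$$

Suppose the selected values are $h$ and $h-g$, and the total mass is $M$. If the larger value moves, $\Sigma$ falls by $\int_{h-tg}^h\mathcal N^{-a}ds$. If the smaller one moves, $\Sigma$ rises by
$$\int_{h-g}^{h-g+tg}(\mathcal N+1)^{-a}ds\le\int_{h-tg}^h(\mathcal N+1)^{-a}ds,$$
because $\mathcal N$ is nonincreasing. On $(h-tg,h)$ we have $1\le\mathcal N\le M/((1-t)h)$. So the expected decrease of $\Sigma$ is at least $c\,a\,g(h/M)^{1+a}$.

By (9), the expected decrease of $\sum u_v^{1+a}$ is at least $c\,a\,g^2h^{a-1}$. The geometric mean of these two bounds is
$$c\,a\,g^{3/2}h^aM^{-(1+a)/2}\ge c\,a\,g^pM^{-(1+a)/2}.$$
Both potentials lie in $[0,M]$. Therefore, from any starting state in $[0,1]^n$ of mass $M$,
$$\mathbf E\sum_kg_k^pM_k^{-(1+a)/2}\le CM/a.\tag{10}$$

In particular, the steps with $M_k<2$ contribute at most $C/a$ to $\mathbf E\sum g_k^p$. For $j\ge1$, apply (10) from the first time $\sigma$ with $M_\sigma\ge2^j$. The second moment bound gives $\mathbf E[M_\sigma;\sigma<\infty]\le C2^{-j}$. Hence the steps with $2^j\le M_k<2^{j+1}$ contribute at most $C2^{3j/4}2^{-j}/a$.

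Summing over $j$ gives $\mathbf E\sum g_k^p\le C/a$, and Lemma 1 applies with $p_*=3/2$. ∎

Faster diffusion improves the exponent.

**Proposition 3.** *Suppose A1 and A3 hold.*

(i) *Every torus $\mathbb Z_m^d$ reaches agreement if $rS^{p_d}\log S\le c$.*

(ii) *Let $A$ be doubly stochastic, and let $\lambda$ be the second smallest eigenvalue of $2I-A-A^\top$. The network reaches agreement if $rS\log S\le c\lambda$.*

*Proof.* In both cases $\mathbf Eh_k\le2/n$. Put $Y_k=\mathbf E\|u(k)-\bar u(k)\mathbf 1\|_2^2$. By (2), $Y_{k-1}-Y_k\ge c\,\mathbf Eg_k^2$. For any set $J$ of steps, Hölder's inequality gives
$$\mathbf E\sum_Jg_k^p\le\Big(\mathbf E\sum_Jg_k\Big)^{2-p}\Big(\mathbf E\sum_Jg_k^2\Big)^{p-1}.\tag{11}$$

In case (ii), $Y_k\le e^{-c\lambda k/n}$. Applying (11) to consecutive blocks of $n$ steps gives $\mathbf E\sum g_k^p\le C/(\lambda(p-1))$. Lemma 1 proves (ii).

In case (i), let $L$ be the graph Laplacian. For each $\varrho>0$ it has at most $Cn\varrho^{-d}$ eigenvalues in $(0,\varrho^{-2}]$. Fourier expansion yields Nash's inequality
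$$\|u-\bar u\mathbf 1\|_2^2\le\varrho^2u^\top Lu+C\varrho^{-d}\|u\|_1^2 .$$
Taking expectations and optimizing $\varrho$ gives $Y_k-Y_{k+1}\ge cY_k^{1+2/d}/n$. Thus $Y_k\le C(1+k/n)^{-d/2}$.

For $j\ge0$, let $J_j=(n(2^j-1),n(2^{j+1}-1)]$ and $\beta_j=\mathbf E\sum_{J_j}g_k^2/h_k$. The vector $\mathbf Eu(k)$ is the law of a nearest-neighbor walk with at most $k/n$ expected jumps. Its entropy is therefore at most $C\log(2+k/n)$. By (9) with $f(u)=u\log u$, and Jensen's inequality,
$$\beta_0+\dots+\beta_j\le C(j+1).$$

Cauchy–Schwarz gives $\mathbf E\sum_{J_j}g_k\le(2^{j+1}\beta_j)^{1/2}$, and we have $\mathbf E\sum_{J_j}g_k^2\le C2^{-jd/2}$. By (11),
$$\mathbf E\sum_{J_j}g_k^p\le C(1+\beta_j)\,2^{-j(d+1)(p-p_d)/2}.$$
Summation by parts gives $\mathbf E\sum g_k^p\le C/(p-p_d)$. Lemma 1 proves (i). ∎

## 5 Divergence under Strong Repulsion

### 5.1 Symmetric Update

**Proposition 4.** *Suppose A2 holds, $T\ne1/2$ and $rS\log S\ge1$. Then the complete graph diverges for all $n\ge n_0(T,S,r)$.*

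*Proof.* The sum of the states is conserved, so assume it is zero. For $p\in[1/2,2]$ we have $T^p+(1-T)^p-1\ge-(p-1)_+\log2$ and $rS^p>(p-1)_+$. Hence
$$\mathbf E\big[|1-\theta|^p+|\theta|^p\big]>1\qquad(1/2\le p\le2).\tag{12}$$

Let $F$ be the even continuous function with $F(u)=u^2$ on $[0,1]$ and
$$uF'(u)/F(u)=\max\{1/2,\,2-\varepsilon\log u\}\qquad(u\ge1).$$
By (12), we can fix $\varepsilon>0$ so small that
$$\mathbf E\big[F((1-\theta)u)+F(\theta u)\big]>F(u)\qquad(u\ne0).\tag{13}$$

For a large number $M$, independent of $n$, define
$$\Psi(x)=\max_{s>0}\,[\log s-M/y],\qquad y=\sum_iF(x_i/s).$$
For each $n$, $\Psi-\log\mathcal H$ is bounded on nonzero zero-sum states. At a maximizer, differentiation gives $y\in[M/2,2M]$.

Keep this $s$ fixed. Let the selected coordinates of $x/s$ be $a,b$, with $|a|\ge|b|$, and let $\Delta$ be the resulting change of $y$. The expected increment of $\Psi$ is at least $(M/y)\Gamma$, where
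$$\Gamma(a,b,y)=\mathbf E\big[\Delta/(y+\Delta)\big].$$
The updates are invertible, so $\Gamma$ is continuous on the compact set where $F(a)+F(b)\le y$ and $y\in[M/2,2M]$. Put $a_0=1/(1+2S)$. For $M$ large enough, two facts hold.

- If $|a|\le a_0$, then $\Delta=2\theta(\theta-1)(a-b)^2$. By (12) with $p=2$, $\Gamma$ is at least a positive multiple of $(a-b)^2$.
- If $|a|\ge a_0$ and $b=0$, then $\Gamma>0$. Indeed, when $|a|$ exceeds a bound independent of $M$, $F$ is a multiple of $\sqrt{|u|}$ at all the points involved, so $\Delta>0$. Below that bound, $\Delta$ is bounded and its mean has a positive lower bound by (13).

By compactness there is $\eta\in(0,a_0)$ such that $\Gamma\ge\eta$ whenever $|a|\ge a_0$ and $|b|\le\eta$. At most $n_1=2M/F(\eta)$ coordinates exceed $\eta$ in absolute value.

If some coordinate has absolute value at least $a_0$, the sum of $\Gamma$ over all pairs is at least $(n-n_1)\eta-n_1^2\max|\Gamma|$. This is positive for large $n$. Otherwise the first fact applies to every pair, and $\sum(a-b)^2=ny\ge nM/2$. In both cases the drift has a positive lower bound, and Lemma 2 applies. ∎

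Propositions 1 and 4 give the first main result.

**Theorem 1.** *Suppose A2 holds, $T\in(0,1)$ and $S\ge2$.*

(i) *If $rS\log S\le c(T)$, every network satisfying A1 reaches agreement.*

(ii) *If $rS\log S\ge1$ and $T\ne1/2$, every sufficiently large complete graph diverges.*

**Remark 1.** For large $S$, part (i) includes parameters with $D_0>0$. The proof of Lemma 1 gives $\mathbf E\,\mathcal H(x(k))\to0$ for them. The divergence in expectation stated in [1, Theorem 5(ii)] should therefore be read as divergence of the second moment, which is what its proof establishes.

### 5.2 Asymmetric Update

The exponent has a simple heuristic explanation. Repulsions are spaced at length $\ell$ and time $\ell^2$, where $r\ell^{d+2}\approx1$. Each turns a gap $g$ into a spike of height $Sg$, which spreads into gaps of size $Sg\,\ell^{-d-1}$. This suggests growth when $S\gg\ell^{d+1}$. To rule out cancellations, we construct a function that has positive drift at every nonconstant state.

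**Proposition 5.** *Suppose A3 holds and $CS^{-p_d}\le r\le1$. Then $\mathbb Z_m^d$ diverges for every $m\ge Cr^{-1/(d+2)}$.*

*Proof.* Let $\ell=\lceil r^{-1/(d+2)}\rceil$ and $\Lambda=S\ell^{-d-1}$. Then $r\asymp\ell^{-d-2}$. By the choice of $C$, we may assume that $\Lambda$ and $m/\ell$ exceed any given constant.

Write $g_{ij}=x_i-x_j$. For a function of the state, let $\mathcal A$ and $\mathcal R$ denote the sums over all arcs $(i,j)$ of its increments under $x\mapsto x-Tg_{ij}\delta_i$ and $x\mapsto x+Sg_{ij}\delta_i$, respectively. Its expected one-step increment is a fixed positive multiple of $\mathcal A+r\mathcal R$.

**Step 1.** We define local seminorms. Let $\omega$ be the periodization of $(1+|v|^2/\ell^2)^{-2d-2}$ from $\mathbb Z^d$ to the torus, and put $\omega_z(v)=\omega(v-z)$. With $|v|$ now denoting torus distance,
$$\omega(v)\asymp(1+|v|/\ell)^{-4d-4},\qquad \omega(v)\omega(v')\le C\omega(v+v'),\qquad|L\omega|\le C\ell^{-2}\omega.$$
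Also $|\omega(i)-\omega(j)|\le C\omega(i)/\ell$ for neighbors $i,j$.

Fix an even smooth $\phi\ge0$ of integral one, compactly supported in $\{0<|\xi|<1\}\subset\mathbb R^d$. Let $y$ be the periodization of $v\mapsto\int\phi(\xi)e^{\mathrm i\xi\cdot v/\ell}d\xi$. Convolution with $(2\pi\ell)^{-d}y$ is the Fourier multiplier $\phi(\ell\,\cdot)$. We have $\sum_vy(v)=0$, $|y|\le C\omega^2$, and $y(v)\ge1/2$ for $|v|\le\ell/2$.

On the range of this convolution, $\ell^2L$ acts as convolution with a kernel bounded by $C\ell^{-d}\omega^2$. To see this, multiply its rescaled symbol $2\ell^2\sum_j(1-\cos(\xi_j/\ell))$ by a smooth cutoff equal to one on the unit ball and supported in $|\xi|<2$. All derivatives of the product are bounded uniformly in $\ell$.

Define the quadratic forms
$$Y_z(x)=\ell^{-d}\sum_v\omega_z(v)(y*x)_v^2,\qquad B_z(x)=\min_{\mu\in\mathbb R}\sum_v\omega_z(v)(x_v-\mu)^2,$$
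$$D_z(x)=\sum_{(i,j)}\omega_z(i)g_{ij}^2 .$$
Translation by $h$ has norm at most $C\omega(h)^{-1/2}$ on $L^2(\omega_z)$. The properties above therefore give
$$Y_z(Lx)\le C\ell^{-4}Y_z(x),\qquad Y_z(\delta_i)\asymp\omega_z(i),$$
$$B_z(\delta_i)\le\omega_z(i),\qquad\omega_z(i)g_{ij}^2\le CB_z(x).$$

Since $\sum_{(i,j)}g_{ij}\delta_i=Lx$, expanding the square gives
$$\mathcal AY_z\ge cD_z-C\ell^{-2}Y_z .$$
Let $\tilde x=x-\mu\mathbf 1$ for the minimizing $\mu$. Then
$$\mathcal AB_z=-2T\sum_{(i,j)}\omega_z(i)\tilde x_ig_{ij}+T^2\sum_{(i,j)}g_{ij}^2B_z(\delta_i).$$
Use $2\tilde x_ig_{ij}=g_{ij}^2+g_{ij}(\tilde x_i+\tilde x_j)$ and pair opposite arcs. The first term becomes $-TD_z+O(\ell^{-1}\sqrt{D_zB_z})$. The second lies in $[0,T^2D_z]$. Hence
$$-CD_z-C\ell^{-2}B_z\le\mathcal AB_z\le-cD_z+C\ell^{-2}B_z .$$

Fix a small constant $\varepsilon_0>0$ such that $Q_z=Y_z+\varepsilon_0B_z$ satisfies $\mathcal AQ_z\ge-C\ell^{-2}Q_z$. Put $N_z=\sqrt{Q_z}$, a seminorm that vanishes only on constants.

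An update of either kind has the form $x'=x+\tau\delta_i$, with $|\tau|\le C|x_i'-x_j'|$. Thus $|\tau|\sqrt{\omega_z(i)}\le CN_z(x')$, and the triangle inequality gives
$$N_z(x')\asymp N_z(x)+|\tau|\sqrt{\omega_z(i)}.\tag{14}$$

**Step 2.** We bound the logarithmic loss due to attraction. Fix $z$ and omit it from the notation. For an attraction on $(i,j)$, put $\xi=Q(x')/Q(x)-1$. Then $1+\xi\ge c$ and $\xi^2\le C\omega_z(i)g_{ij}^2/Q$. Hence
$$\mathcal A\log Q\ge-C\ell^{-2}-CD/Q .$$

Let $\varrho=\varepsilon_0B/Q\in[0,1]$, and let $\varrho'$ be its value after the step. We have
$$\sum_{(i,j)}(1+\xi)(\varrho'-\varrho)=\frac{\varepsilon_0\mathcal AB-\varrho\,\mathcal AQ}{Q}\le-cD/Q+C\ell^{-2}.$$
The inequality $e^u-1\ge(1+\xi)u-\xi^2$ holds for all real $u$ and all $\xi>-1$, as one sees by minimizing over $u$. Taking $u=-K(\varrho'-\varrho)$ gives
$$\mathcal Ae^{-K\varrho}\ge e^{-K\varrho}\big[(cK-C)D/Q-CK\ell^{-2}\big].$$

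Choose constants $K$ and then $K'$ large. The function $E_z=N_z\exp(K'e^{-K\varrho})$ then satisfies $E_z\asymp N_z$ and $\mathcal A\log E_z\ge-C\ell^{-2}$. Define
$$N=\ell^{-d}\sum_zN_z,\qquad\Phi=\log\Big(\ell^{-d}\sum_zE_z\Big)=\log N+O(1).$$
By Jensen's inequality, $\mathcal A\Phi\ge-C\ell^{-2}$.

**Step 3.** We bound the gain due to a repulsion $x'=x+\tau\delta_i$. Put $a=|\tau|/N(x)$ and $v_z=|\tau|\sqrt{\omega_z(i)}$.

As a function of $(\sqrt{Y_z},\sqrt{B_z})$, $E_z$ is homogeneous of degree one and smooth away from the origin. It is therefore Lipschitz, so $|E_z(x')-E_z(x)|\le Cv_z$. Using this when $v_z\le N_z$, and (14) otherwise,
$$E_z(x')-E_z(x)\ge cv_z-C\min\{v_z,N_z\}.$$
For any $\varepsilon>0$,
$$\min\{v_z,N_z\}\le\sqrt{v_zN_z}\le(\varepsilon|\tau|+N_z/\varepsilon)\,\omega_z(i)^{1/4}.$$
Summing over $z$ with a small constant $\varepsilon$ yields
$$e^{\Phi(x')-\Phi(x)}\ge1+ca-C\pi_i,\qquad\pi_i=\frac{\ell^{-d}}N\sum_zN_z\,\omega_z(i)^{1/4}.$$

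By (14), the left side is also at least $c(1+a)$. Use the first bound when $C\pi_i\le1/2$ and the second otherwise. In both cases
$$\Phi(x')-\Phi(x)\ge c\log(1+a)-C\pi_i .$$
Since $\sum_i\pi_i\le C\ell^d$,
$$(\mathcal A+r\mathcal R)\Phi\ge-C\ell^{-2}+c\,rJ,\qquad J=\sum_{(i,j)}\log\big(1+S|g_{ij}|/N\big).\tag{15}$$

**Step 4.** The gain $J$ can be small when only a few arcs carry large gaps. We construct a second function that decreases quickly at such states.

Put $q_0=2+2/d$. Fix $\eta>0$ so small that
$$q=\frac2{1-\eta},\qquad\vartheta=\frac{q-1}{q_0-1},\qquad b=\frac{\vartheta q_0}2$$
satisfy $\vartheta<b<1$. Let $F$ be the even convex function with $F(0)=0$ and $F'(u)=2-(1+u)^{-\eta}$ for $u>0$. Let $\psi(u)=\int_0^u(1+|s|)^{-(1+\eta)/2}ds$. For all real $u,u'$,
$$(1-T)F(u)+TF(u')-F\big((1-T)u+Tu'\big)\ge\frac{c\,(u-u')^2}{(1+|u|+|u'|)^{1+\eta}}\ge c\big(\psi(u)-\psi(u')\big)^2.\tag{16}$$

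Define
$$W(x)=\ell^{-d}\sum_{v,z}\omega_z(v)|x_v-x_z|,\qquad\mathcal F(u)=\ell^{-2d}\sum_{v,z}\omega_z(v)F(u_v-u_z),$$
$$\Theta(x)=\min_{s>0}\big[\log s+\mathcal F(\ell^dx/s)\big].$$
Since $|u|\le F(u)\le2|u|$, we have $\Theta=\log W+O(1)$, and a minimizer satisfies $s\asymp W$. Fix such an $s$ and put $u=\ell^dx/s$, so that $\mathcal F(u)\asymp1$.

The function $h\mapsto\sum_v|x_{v+h}-x_v|$ is subadditive. Consequently
$$\sum_v|x_{v+h}-x_v|\le C(1+|h|/\ell)W_0,\qquad W_0=\ell^{-d}\sum_{|h'|_\infty\le\ell}\sum_v|x_{v+h'}-x_v| .$$
This gives $W\asymp W_0$. Together with $N_z(x)\le C\sum_v\sqrt{\omega_z(v)}\,|x_v-x_z|$, it also gives $N\le CW$.

Keeping $s$ fixed shows that a repulsion raises $\Theta$ by at most $C|\tau|/W$. The rise is also at most $\log(1+C|\tau|/W)+C$. Hence it is at most $C\log(1+a)$, and $\mathcal R\Theta\le CJ$.

An attraction on $(i,j)$ raises $\Theta$ by at most
$$2\ell^{-2d}\sum_z\omega_z(i)\big[F\big((1-T)u_i+Tu_j-u_z\big)-F(u_i-u_z)\big],$$
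where the added term $z=i$ is nonnegative. Apply (16), sum by parts over the arcs, and use $|L\omega|\le C\ell^{-2}\omega$. We obtain
$$(\mathcal A+r\mathcal R)\Theta\le\ell^{-2}(C-c\,\mathcal D)+C\,rJ,\tag{17}$$
where
$$\mathcal D=\ell^{2-2d}\sum_z\sum_{(i,j)}\omega_z(i)\big(\psi(u_i-u_z)-\psi(u_j-u_z)\big)^2 .$$

**Step 5.** Put $\mathcal Z=\ell^{-d}\sum_{(i,j)}\min\{\ell|u_i-u_j|,1\}$. We show that for every $\varepsilon>0$,
$$1\le\varepsilon\mathcal D+C_\varepsilon\mathcal Z.\tag{18}$$

Let $I$ range over all cubes of the torus with $2\ell$ nodes per side. Norms on $I$ refer to the uniform probability measure. Let $\mu_I$ be a median of $u$ on $I$, put $f=\psi(u-\mu_I)$, and define
$$X_I=\|u-\mu_I\|_1,\qquad \mathcal D_I=\ell^{2-d}\sum_{(i,j)\subset I}(f_i-f_j)^2,$$
$$\mathcal Z_I=\ell^{-d}\sum_{(i,j)\subset I}\min\{\ell|u_i-u_j|,1\}.$$

The number $X_I$ is comparable to the average of $|u_v-u_z|$ over $v,z\in I$. Thus $X_I\le C\mathcal F(u)\le C$, while $W_0\asymp s$ gives $\ell^{-d}\sum_IX_I\ge c$.

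At least half of the nodes $z\in I$ satisfy $|u_z-\mu_I|\le C$, and for these $\psi'(\cdot-u_z)\asymp\psi'(\cdot-\mu_I)$. Hence $\ell^{-d}\sum_I\mathcal D_I\le C\mathcal D$. Counting cubes also gives $\ell^{-d}\sum_I\mathcal Z_I\le C\mathcal Z$.

Since $f$ has median zero, the Poincaré and Sobolev inequalities on a discrete cube give
$$\|f\|_1\le C\ell^{1-d}\sum_{(i,j)\subset I}|f_i-f_j|,\qquad\|f\|_{q_0}^2\le C\mathcal D_I .$$
The function $\psi$ is $1$-Lipschitz. Splitting the first sum according to whether $\ell|f_i-f_j|\le R$ gives
$$\|f\|_1\le C(R\mathcal Z_I+\mathcal D_I/R)\qquad(R\ge1).$$
By Hölder's inequality and $\|f\|_1\le X_I\le C$,
$$\|f\|_q^q\le\|f\|_1^{1-\vartheta}\|f\|_{q_0}^{\vartheta q_0}\le C\|f\|_1^{1-b}\mathcal D_I^{\,b}.$$
Finally $|v|\le C(|\psi(v)|+|\psi(v)|^q)$ for all real $v$, so $X_I\le C(\|f\|_1+\|f\|_q^q)$. Young's inequality and a large choice of $R$ now give $X_I\le\varepsilon\mathcal D_I+C_\varepsilon\mathcal Z_I$. Summing over $I$ and rescaling $\varepsilon$ proves (18).

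**Step 6.** Since $s\ge cN$, we have $S|g_{ij}|/N\ge c\Lambda\,\ell|u_i-u_j|$. By concavity of the logarithm,
$$rJ\ge c\,\ell^{-2}\mathcal Z\log(1+c\Lambda).$$
Let $\Psi=\Phi-\zeta\Theta$, with a small constant $\zeta\in(0,1)$. From (15) and (17),
$$(\mathcal A+r\mathcal R)\Psi\ge\ell^{-2}\big[-C+c\,\mathcal D+c\,\mathcal Z\log(1+c\Lambda)\big].$$
By (18), the bracket is at least $1$ once $\Lambda$ exceeds a constant.

On the given torus, $\Psi-(1-\zeta)\log\mathcal H$ is bounded. The update matrices have determinant $1-\theta\ne0$. Lemma 2 completes the proof. ∎

Propositions 2, 3 and 5 give the second main result.

**Theorem 2.** *Suppose A3 holds, $T\in(0,1)$ and $S\ge2$. Let $p_d=(d+2)/(d+1)$.*

(i) *If $rS^{3/2}\log S\le c(T)$, every network satisfying A1 reaches agreement.*

(ii) *If $rS^{p_d}\log S\le c(T,d)$, every torus $\mathbb Z_m^d$ reaches agreement.*

(iii) *If $C(T,d)S^{-p_d}\le r\le1$, every torus $\mathbb Z_m^d$ with $m\ge C(T,d)\,r^{-1/(d+2)}$ diverges.*

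*Since $p_1=3/2$, the exponent in (i) cannot be lowered.*

**Remark 2.** Fix $T$ and $d$, and let $r=S^{-\kappa}$ with $1<\kappa<p_d$ and $S$ large. A large $d$-dimensional torus then reaches agreement under symmetric updates and diverges under asymmetric ones. By Proposition 3(ii), the complete graph on the same nodes reaches agreement under both. By (2), all four systems diverge in mean square.

## 6 Conclusions

For strong repulsion, the mean-square exponent $2$ overstates the fragility of gossip on every connected network. The worst-case almost sure exponent is $1$ for symmetric updates with $T\ne1/2$, and $3/2$ for asymmetric updates. On large tori the asymmetric exponent is $(d+2)/(d+1)$.

Three questions are not settled here: whether the logarithm in Theorem 2 is necessary, whether symmetric updates on large sparse networks also fail near $r=1/S$, and whether a given network has a single critical value of $r$.
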